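\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,tabularx}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}

\title{The Worst-Case Value of Cascade Depth in LLM Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cascade of large language models (LLMs) limits how many models one job may consult. We study how much can be lost by lowering this limit from $L$ to $K\ge1$ in the congestion-aware routing model of Guo, Jasin, and Lin. Labels and outputs are binary, outputs are conditionally independent, and routing adapts to outputs but not to queue states. We construct extremal model pools and prove upper bounds that hold for all accuracies, fees, and service rates. When each job type has prior odds of at least $e^2$ to one, we determine the worst-case loss exactly for every $K<L$. For unrestricted priors, we measure cost relative to the prior-weighted penalty rate used by Guo, Jasin, and Lin. The worst-case value of layer $K+1$ then lies between $2/(e(K+1))$ and $2/(eK)$, and we find the exact worst-case loss whenever $K$ divides $L$. For balanced priors, depth $K$ retains at least a fraction $K/L$ of the savings at depth $L$, and this fraction is best possible. For these priors, layer $K+1$ is worth at most $1/(\sqrt{2\pi e}\,K)$ of an error penalty per job, which majority voting approaches for large even $K$. Our examples also show that the existing accuracy-based truncation bound cannot be reduced by a constant factor uniformly in $L$.
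\end{abstract}

\section{Introduction}
\label{sec:intro}

An organization that classifies jobs with a pool of large language models (LLMs) must decide how many models a job may consult. A deeper cascade can collect more evidence, but its routing policy is harder to compute and maintain. Shallow cascades are also a poor guide to deeper ones. A second vote adds nothing to a first vote of equal symmetric accuracy, while a third vote breaks their ties. A layer that has no value can thus be followed by one that has substantial value.

\citet{guo2026} study this decision for congestion-aware adaptive routing (CAAR). Let $C_K^*$ be the minimum rate of error penalties, query fees, and holding costs when a job may query at most $K$ models. Their Theorem~4 states that, for $K<L$,
\begin{equation}
C_K^*-C_L^*\le \cE(K):=\sum_j\lambda_jB_je^{-\mathcal I_j(K)},
\qquad B_j:=b_j\sqrt{\rho_j(1-\rho_j)}.
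\label{eq:source}
\end{equation}
Here $\lambda_j$, $b_j$, and $\rho_j$ are the arrival rate, error penalty, and prior of job type $j$. The exponent $\mathcal I_j(K)$ is the total Bhattacharyya information of the $K$ \emph{least} informative models. The bound is strong when every model is accurate. However, adding $K$ nearly useless models to any pool raises it almost to $B_\Sigma:=\sum_j\lambda_jB_j$, which is at least the cost of making no queries. It also gives the same guarantee for removing one layer as for removing a hundred.

Statistical theory offers bounds that reflect the number of observations removed, but for identically distributed observations. Table~\ref{tab:position} places these results beside ours.

\begin{table}[ht]
\centering
\caption{Selected Results on the Value of Additional Queries.}
\label{tab:position}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\linewidth}{@{}*{4}{>{\raggedright\arraybackslash}X}@{}}
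\toprule
\textbf{Study}&\textbf{Information sources}&\textbf{Acquisition costs}&\textbf{Result}\\
\midrule
\citet{helgeland1982}, \citet{mammen1986}&Identical, fixed sample size&None&Order $(L-K)/K$, with asymptotic constants for regular experiments\\
\citet{moscarini2002}&Identical, fixed sample size&Common unit price&Asymptotic decay for a fixed signal law\\
\citet{guo2026}&Heterogeneous, adaptively chosen&Fees and congestion&Upper bound set by the weakest models\\
\textbf{This paper}&Heterogeneous, adaptively chosen&Fees and congestion&Worst case over all pools at finite depth\\
\bottomrule
\end{tabularx}
\end{table}

We ask \emph{how much a given number of additional layers can be worth, and which model pools make them most valuable}. We retain the assumptions of \citet{guo2026}. In particular, labels and outputs are binary, outputs are independent given the label, and the router does not observe the queues.

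\paragraph{Contributions.}
Our first contribution is a pair of extremal examples. One consists of detectors that almost never raise a false alarm. Its first $K$ layers are worthless, while the following layers remove a large share of the cost. This example shows that \eqref{eq:source} cannot be reduced by any constant factor uniformly in $L$, for any $K\ge1$ and any level of model informativeness. The other example consists of weak voters who are tied unusually often after $K$ queries.

Our second contribution is to prove that the detectors are exactly the worst case when one label is rare. If each type's less likely label has probability $p_j\le1/(1+e^2)\approx0.119$, then for all $1\le K<L$,
\[
\sup\,(C_K^*-C_L^*)
=\sum_j\lambda_jb_jp_j\left[1-\left(\frac{p_j}{1-p_j}\right)^{(L-K)/K}\right].
\]
The supremum is over all model pools, fees, and service rates. The upper bound comes from a scaling law that compares two depths at proportionally scaled prior log-odds. At balanced priors, the same law shows that depth $K$ secures at least a fraction $K/L$ of the savings available at depth $L$. No larger fraction can be guaranteed.

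Our third contribution is to find the sharp constants for one layer. For all priors,
\[
C_K^*-C_{K+1}^*\le\frac{2}{eK}\,B_\Sigma,
\]
and no coefficient below $2/(e(K+1))$ is valid. For balanced priors, the bound improves to $\sum_j\lambda_jb_j/(\sqrt{2\pi e}\,K)$, which the voting example matches to a factor $1-O(1/K)$. Thus, at balanced priors, heterogeneous models, adaptive selection, and congestion cannot make one layer more valuable to leading order than it is in a majority vote. For general $K<L$, we determine the best coefficient of $B_\Sigma$ exactly when $K$ divides $L$, and within a factor $e/2$ otherwise.

\paragraph{Organization of the paper.}
Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} defines the worst-case problem and reduces it to a single job. Section~\ref{sec:examples} constructs the two examples. Section~\ref{sec:scaling} presents the scaling law, and Section~\ref{sec:layer} treats the marginal layer. Section~\ref{sec:conclusion} states what remains open. The appendix contains the proofs.

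\section{Literature Review}
\label{sec:lit}

Our question connects research on LLM cascades with the comparison of statistical experiments and the economics of information.

\subsection{Cascade depth and adaptive testing}

The closest work is \citet{guo2026}. We take from it the model, the representation of policies by trees, the holding-cost formula, and the Bayesian recursion at fixed prices. Their proof of \eqref{eq:source} cuts off the bottom of a tree. Our proofs also consider deleting a query inside the tree and continuing along one of its branches. \citet{bouchard2026} compares depth caps empirically for cascades that defer on confidence scores and finds little gain beyond two models. \citet{naghshvar2013} and \citet{li2026} study adaptive testing with repeatable sources as the error probability becomes small. Our bounds apply at every finite depth and error level.

\subsection{The information in additional observations}

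\citet{lecam1974} compares experiments with $n$ and $n+r$ independent, identically distributed observations and obtains a square-root bound. \citet{helgeland1982} obtains the order $r/n$ for one-parameter exponential families, and the constant $\sqrt{2/(\pi e)}$ already appears in his asymptotic bounds. \citet{mammen1986} proves the order $r/n$ under general dimensionality conditions. He also identifies the binomial family as an extreme case among asymptotically Gaussian experiments. \citet{axelrod2022} study the dependence on dimension, in part by inserting synthetic observations.

The order $1/K$ and the role of binomial ties therefore have precedents for identical observations. In a cascade, observations are not exchangeable, an output determines which models are queried later, and a shortened policy must respect model-specific costs. To our knowledge, the earlier bounds do not cover these features or give our exact finite-depth formulas.

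\subsection{Returns to information and Gaussian comparison}

The value of information need not be concave in its quantity \citep{radner1984}, and signals can be complements \citep{chen2016}. For a fixed signal law, \citet{moscarini2002} show that marginal value eventually decays exponentially. We bound increasing returns uniformly over signal laws. Our argument for one layer follows the general plan of \citet{bobkov1997}, who proves a Gaussian inequality by induction from a two-point inequality. We obtain our two-point inequality through the embedding of \citet{skorokhod1965}.

\section{Model, Depth Limits, and Worst-Case Cost}
\label{sec:model}

\subsection{Jobs, models, and routing policies}

Type-$j$ jobs, $j\in[J]$, form independent Poisson streams with rates $\lambda_j>0$. A job has an unknown label in $\{A,B\}$, equal to $A$ with probability $\rho_j\in(0,1)$. An error costs $b_j>0$. We name the labels for each type so that $\rho_j\ge1/2$. Model $m\in[M]$ charges $c_m>0$ per query and serves requests in arrival order, with exponential service times of rate $\mu_m$. Time in the system costs $h>0$ per job per unit time. Given label $y$, model $m$ returns $x\in\{A,B\}$ on a type-$j$ job with probability $\ell_{jm}^y(x)$.

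\begin{assumption}[Independent binary outputs]
\label{ass:signals}
All likelihoods $\ell_{jm}^y(x)$ lie in $(0,1)$. A job's outputs are mutually independent given its label. Jobs are independent of one another and of the arrival process, service times, and policy randomization.
\end{assumption}

This assumption is in force throughout. A depth-$k$ policy queries at most $k$ distinct models per job and then assigns a label. Its choices may use the job's type, the job's earlier outputs, and private randomness. Let $e_j(\pi)$ be the error probability of type $j$ under policy $\pi$, and let $v_{jm}(\pi)$ be its probability of querying $m$. By Lemma~1 and Proposition~1 of \citet{guo2026}, policies are mixtures of deterministic decision trees, and their cost rate is
\begin{equation}
C(\pi)=\sum_j\lambda_jb_je_j(\pi)
+\sum_m\left[c_m\Lambda_m+\frac{h\Lambda_m}{\mu_m-\Lambda_m}\right],
\qquad \Lambda_m:=\sum_j\lambda_jv_{jm}(\pi).
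\label{eq:cost}
\end{equation}
The cost is infinite if some $\Lambda_m\ge\mu_m$. The minimum over depth-$k$ policies is $C_k^*$. In particular, $C_0^*=\sum_j\lambda_jb_j(1-\rho_j)$.

\subsection{The worst-case cost of a depth limit}

Fix integers $1\le K<L$ and write $\alpha:=K/L$. A \emph{pool} specifies a number $M\ge L$ of models with their likelihoods, fees, and service rates. Define
\[
\cD(K,L):=\sup_{\text{pools}}\,(C_K^*-C_L^*),
\qquad
\cR(K,L):=\sup_{(\lambda_j,b_j,\rho_j)_j}\frac{\cD(K,L)}{B_\Sigma}.
\]
The first quantity is the worst-case loss for given job parameters. The second is the smallest coefficient that can replace $e^{-\mathcal I_j(K)}$ in \eqref{eq:source} if it may depend only on the two depths.

\subsection{Reduction to one job at fixed prices}

For query prices $\bm\chi\in(0,\infty)^M$, let $\Gamma_{j,k}(\bm\chi)$ be the minimum of $b_je_j(T)+\sum_m\chi_mv_{jm}(T)$ over trees $T$ of depth at most $k$. A comparison that holds at all prices yields a shorter policy that adds no traffic to any server.

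\begin{lemma}[From prices to loads]
\label{lem:transfer}
Let $t\in(0,1]$. Suppose that $\Gamma_{j,K}(\bm\chi)\le t\,\Gamma_{j,L}(\bm\chi)+\varepsilon_j$ for every $j$ and $\bm\chi$. Then every depth-$L$ policy $\pi$ has a depth-$K$ counterpart $\pi'$ with
\[
v_{jm}(\pi')\le t\,v_{jm}(\pi),
\qquad b_je_j(\pi')\le t\,b_je_j(\pi)+\varepsilon_j
\qquad\text{for all }j,m.
\]
Consequently, $C_K^*\le t\,C_L^*+\sum_j\lambda_j\varepsilon_j$.
\end{lemma}

We now fix a type and a price vector, and suppress $j$ where possible. For a tree $T$, let $a^y(T)$ be its expected query and error cost given label $y$, divided by $b_j$. We describe a belief by half its log-odds, $w\in\mathbb R$. For $S\subseteq[M]$ and $k\ge0$, define
\begin{equation}
V_{S,k}(w):=\min_T\bigl\{e^wa^A(T)+e^{-w}a^B(T)\bigr\},
\label{eq:V}
\end{equation}
where $T$ uses models in $S$ and has depth at most $k$. We abbreviate $V_{[M],k}$ to $V_k$. Then
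\[
\Gamma_{j,k}(\bm\chi)=B_jV_k(w_j),
\qquad w_j:=\tfrac12\log\frac{\rho_j}{1-\rho_j}\ge0.
\]

For a model $m$, put $\gamma_m:=\chi_m/b_j$ and write its likelihoods as $\ell^A(x)=\beta_xe^{\Delta_x}$ and $\ell^B(x)=\beta_xe^{-\Delta_x}$. Output $x$ moves the belief from $w$ to $w+\Delta_x$. We have $\sum_x\beta_xe^{\pm\Delta_x}=1$, and $\sum_x\beta_x\le1$ is the model's Bhattacharyya coefficient. Conditioning on the first action gives $V_{S,0}(w)=e^{-|w|}$ and, for $k\ge1$,
\begin{equation}
V_{S,k}(w)=\min\left\{e^{-|w|},\ \min_{m\in S}\Bigl[2\gamma_m\cosh w+\sum_x\beta_xV_{S\setminus\{m\},k-1}(w+\Delta_x)\Bigr]\right\}.
\label{eq:bellman}
\end{equation}
This is the recursion of \citet[Proposition~2]{guo2026} in different coordinates. By \eqref{eq:V}, the value is positive, is nonincreasing in $S$ and $k$, and satisfies
\begin{equation}
V_{S,k}(w')\le e^{|w'-w|}\,V_{S,k}(w).
\label{eq:shift}
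\end{equation}

\section{Two Extremal Model Pools}
\label{sec:examples}

Both examples use identical models with small fees and fast servers. Later sections compare them with arbitrary pools.

\subsection{One-sided detectors}

Consider a model that always reports $B$ when the label is $B$, and reports $B$ with probability $r$ when the label is $A$. One report of $A$ settles the job. Reports of $B$ accumulate evidence against the prior. If $r^K=(1-\rho)/\rho$, then $K$ such reports only bring the belief to a tie. The first $K$ layers have no value, and each later layer multiplies the error by $r$. Pools satisfying Assumption~\ref{ass:signals} approach this behavior.

\begin{proposition}[One-sided detectors]
\label{prop:detectors}
For any $r_1,\ldots,r_J\in(0,1)$, there is a sequence of pools with $M=L$ along which
\begin{equation}
C_k^*\longrightarrow\sum_j\lambda_jb_j\min\{\rho_jr_j^k,\,1-\rho_j\},\qquad 0\le k\le L.
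\label{eq:detectors}
\end{equation}
In particular, fix $\beta\in(0,1)$, and take $r_j=\beta^2$ and $(1-\rho_j)/\rho_j=\beta^{2K}$ for every $j$. Then all Bhattacharyya coefficients converge to $\beta$, and
\[
\frac{C_K^*-C_L^*}{\cE(K)}\longrightarrow1-\beta^{2(L-K)}.
\]
\end{proposition}

The last expression tends to one as $L$ grows. Neither the exponent nor the leading constant in \eqref{eq:source} can therefore be improved uniformly in $L$. Our upper bounds make use of the second depth.

\subsection{Tied votes}

At a balanced prior, the first detector is already useful, and the preceding construction cannot delay its benefit. Voting has a similar effect by a different route. Vote $K+1$ matters when the first $K$ votes are tied. If each voter has an advantage of order $K^{-1/2}$, then a tie has probability of order $K^{-1/2}$, and the extra vote has value of order $1/K$.

\begin{proposition}[Tied votes]
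\label{prop:votes}
Suppose $\rho_j=1/2$ for every $j$. For even $K$,
\[
\cD(K,K+1)\ge\frac{\sum_j\lambda_jb_j}{\sqrt{2\pi e}\,(K+1)}.
\]
For odd $K$, the same inequality holds with the right-hand side multiplied by $1-1/K$.
\end{proposition}

For even $K$, the pool is a majority vote with accuracy $\frac12(1+(K+1)^{-1/2})$. For odd $K$, slightly asymmetric accuracies create the tie.

\section{A Scaling Law and the Exact Cost of a Depth Limit}
\label{sec:scaling}

Let $U_{S,k}(w):=e^{-|w|}-V_{S,k}(w)\ge0$ be the normalized saving relative to immediate classification. The detectors show that this saving can be zero at depth $K$ and positive at depth $K+1$. No proportional comparison is therefore possible at an arbitrary fixed prior. One does hold when the log-odds are scaled together with the depth.

\begin{theorem}[Scaling law]
\label{thm:scaling}
For every set of models $S$, every price vector, and every $w\in\mathbb R$, the sequence $U_{S,k}(kw)/k$, $k=1,2,\ldots$, is nonincreasing.
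\end{theorem}

The proof compares two ways to shorten an optimal depth-$(k+1)$ tree. With weight $k/(k+1)$, we keep its first query and shorten the continuation. With weight $1/(k+1)$, we discard that query. Convexity of the saving in the prior weights accounts for the change of belief.

Applying this law at $w=w_j/K$ and using \eqref{eq:shift} gives a bound that matches Proposition~\ref{prop:detectors} for sufficiently skewed priors.

\begin{theorem}[Worst-case cost of a depth limit]
\label{thm:exact}
Let $\eta_j:=\bigl((1-\rho_j)/\rho_j\bigr)^{(L-K)/(2K)}$. Then
\[
\sum_j\lambda_jb_j(1-\rho_j)(1-\eta_j^2)
\le\cD(K,L)
\le\sum_j\lambda_jb_j(1-\rho_j)\bigl(1-\eta_j\min\{\eta_j,\alpha\}\bigr)
\le(1-\alpha)B_\Sigma.
\]
The first two inequalities are equalities if $\eta_j\le\alpha$ for all $j$. This condition holds for every $1\le K<L$ if $\rho_j/(1-\rho_j)\ge e^2$ for all $j$.
\end{theorem}

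For example, suppose that one job in ten carries the rare label. The tenth layer of a cascade can then be worth up to $1-9^{-1/9}\approx21.7\%$ of the no-query cost, and never more. The condition for equality is weaker when the depths are far apart. For $L=2K$, prior odds of four to one suffice.

At a balanced prior, scaling does not move the belief. The law then says that the average saving per layer decreases, even though the marginal saving may not.

\begin{corollary}[Proportional savings at balanced priors]
\label{cor:balanced}
If $\rho_j=1/2$ for every $j$, then
\[
C_0^*-C_K^*\ge\frac KL\,(C_0^*-C_L^*).
\]
For every $1\le K<L$, the fraction $K/L$ is the largest that is valid for all pools.
\end{corollary}

Lemma~\ref{lem:transfer} gives this result an operational form. Suppose a router runs any depth-$L$ policy on a random fraction $K/L$ of the jobs and guesses on the others. It makes at most $K$ queries on average. At balanced priors, some policy that \emph{never} makes more than $K$ queries has no larger error and no larger load at any model.

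\section{The Value of One More Layer}
\label{sec:layer}

Theorem~\ref{thm:exact} bounds the value of layer $K+1$ by $B_\Sigma/(K+1)$. This has the correct order. To obtain the correct constants, we compare the tree with a Brownian motion.

\subsection{A Gaussian potential for adaptive trees}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $p_\tau(w):=\tau^{-1/2}\phi(w/\sqrt\tau)$. For $w,s\in\mathbb R$, define
\[
H(w,s):=\int_0^\infty(\tau+s-1)^+\,e^{-\tau/2}p_\tau(w)\,d\tau.
\]
For a model whose likelihoods depend on the label, both $\Delta_x$ are nonzero. For such a model, put
\[
\kappa:=\sum_x\beta_x\frac{\Delta_x}{\sinh\Delta_x}>0,
\qquad \xi_x:=\Delta_x\coth\Delta_x\ge1.
\]

\begin{lemma}[One-query inequality]
\label{lem:twopoint}
For every such model and all $w,s\in\mathbb R$,
\[
\sum_x\beta_x\,H(w+\Delta_x,\ s+\xi_x-\kappa)\le H(w,s).
\]
\end{lemma}

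The quantities in this lemma have two interpretations. In the tree, $\kappa$ is the total weight that we assign to deleting the query. For a Brownian motion, $\xi_x-\kappa$ is a conditional mean time to leave the interval between the two increments $\Delta_x$. This correspondence lets us add up the losses from deleting different queries.

\begin{proposition}[Potential bound]
\label{prop:potential}
Let $k\ge0$, let $T$ attain $V_{S,k+1}(w)$, and put $\delta:=V_{S,k}(w)-V_{S,k+1}(w)$. For every $s\in\mathbb R$,
\begin{equation}
(k+s)^+\delta+(s-w)e^wa^A(T)+(s+w)e^{-w}a^B(T)\le H(w,s).
\label{eq:potential}
\end{equation}
\end{proposition}

The right-hand side does not depend on the depth, the models, or their prices. Two choices of $s$ give the bounds that we need.

\begin{theorem}[Marginal value at fixed prices]
\label{thm:marginal}
For every pool, type $j$, price vector, and $K\ge1$, the following statements hold.
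\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For any prior, $\displaystyle\Gamma_{j,K}-\Gamma_{j,K+1}\le\frac{2B_j}{e\,(K+w_j)}$.
\item If $\rho_j=1/2$ and $z\ge0$ is defined by $\Gamma_{j,K}=b_j\Phi(-z)$, then
\[
\Gamma_{j,K}-\Gamma_{j,K+1}\le\frac{b_j\,z\,\phi(z)}{K}.
\]
\end{enumerate}
For each fixed $z>0$, part (ii) is asymptotically tight as $K\to\infty$ through even values.
\end{theorem}

Part~(ii) bounds the benefit of the next layer using only the value already computed at depth $K$. The bound is small both when the cascade is nearly useless and when it is nearly perfect.

\subsection{Sharp constants for the system}

Optimizing the detector example over the prior produces the coefficient
\[
F(\alpha):=\max_{0\le n\le1}\bigl(n-n^{2/\alpha-1}\bigr)
=\frac{2(1-\alpha)}{2-\alpha}\left(\frac{\alpha}{2-\alpha}\right)^{\alpha/(2-2\alpha)}.
\]

\begin{theorem}[Best coefficients]
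\label{thm:constants}
For all $1\le K<L$, the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The best coefficient of $B_\Sigma$ satisfies
\[
\frac2e(1-\alpha)\le F(\alpha)\le\cR(K,L)\le\min\left\{1-\alpha,\ \frac2e\sum_{k=K}^{L-1}\frac1k\right\}.
\]
In particular, $\displaystyle\frac{2}{e(K+1)}\le\cR(K,K+1)\le\frac{2}{eK}$.
\item If $K$ divides $L$, then $\cR(K,L)=F(\alpha)$.
\item If $\rho_j=1/2$ for every $j$, then
\[
\frac{K-1}{K+1}\cdot\frac{\sum_j\lambda_jb_j}{\sqrt{2\pi e}\,K}
\le\cD(K,K+1)\le\frac{\sum_j\lambda_jb_j}{\sqrt{2\pi e}\,K}.
\]
\end{enumerate}
\end{theorem}

By part~(ii), the worst-case cost of halving any even depth limit is exactly $2/(3\sqrt3)\approx0.385$ in units of $B_\Sigma$. Since \eqref{eq:source} can be smaller when every model is accurate, a designer can use the lesser of that bound and ours.

\begin{remark}[Scope of the assumptions]
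The upper bounds also cover repeated calls whose outputs are conditionally independent with unchanged likelihoods. At fixed prices, this setting is a pool with $L$ copies of each model, and Lemma~\ref{lem:transfer} applies to expected visit counts. Conditional independence itself cannot be dropped. If $L$ outputs are uniform subject to their parity being the label, then $L-1$ queries reveal nothing and the last query reveals the label.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

With conditionally independent binary outputs, the value of cascade depth obeys limits that require no knowledge of the model pool. One-sided detectors are exactly the worst case when one label is sufficiently rare. Tied votes are asymptotically the worst case for one layer at balanced priors. The additive system guarantees can be met without increasing the load on any server.

Two gaps remain. We have not determined $\cD(K,L)$ for general priors with odds below $e^2$ to one. We also have not proved that $\cR(K,L)=F(K/L)$ when $K$ does not divide $L$. Theorem~\ref{thm:constants} places their ratio between one and $\min\{e/2,L/K\}$, and we conjecture that equality always holds.

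\begin{thebibliography}{99}

\bibitem[Axelrod et~al.(2022)]{axelrod2022}
Axelrod, B., S. Garg, Y. Han, V. Sharan, G. Valiant. 2022. On the statistical complexity of sample amplification. arXiv:2201.04315.

\bibitem[Bobkov(1997)]{bobkov1997}
Bobkov, S.~G. 1997. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. \emph{Annals of Probability} 25(1) 206--214.

\bibitem[Borodin and Salminen(2002)]{borodin2002}
Borodin, A.~N., P. Salminen. 2002. \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser.

\bibitem[Bouchard(2026)]{bouchard2026}
Bouchard, D. 2026. Is escalation worth it? On the depth of LLM cascades. arXiv:2605.06350.

\bibitem[Chen and Waggoner(2016)]{chen2016}
Chen, Y., B. Waggoner. 2016. Informational substitutes. \emph{Proceedings of FOCS}. arXiv:1703.08636.

\bibitem[Guo et~al.(2026)]{guo2026}
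Guo, Y., S. Jasin, C.-A. Lin. 2026. Congestion-aware adaptive routing for LLM classification. arXiv preprint, November 2026.

\bibitem[Helgeland(1982)]{helgeland1982}
Helgeland, J. 1982. Additional observations and statistical information in the case of 1-parameter exponential distributions. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 59 77--100.

\bibitem[Le~Cam(1974)]{lecam1974}
Le~Cam, L. 1974. On the information contained in additional observations. \emph{Annals of Statistics} 2(4) 630--649.

\bibitem[Li et~al.(2026)]{li2026}
Li, G., A. Liang, M. Liu, M. Lei, S. Jasin, F. Yang, P. Baxi. 2026. Sequential sampling for binary classification: Two LLMs are (almost) all you need. arXiv:2604.01086.

\bibitem[Mammen(1986)]{mammen1986}
Mammen, E. 1986. The statistical information contained in additional observations. \emph{Annals of Statistics} 14(2) 665--678.

\bibitem[Moscarini and Smith(2002)]{moscarini2002}
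Moscarini, G., L. Smith. 2002. The law of large demand for information. \emph{Econometrica} 70(6) 2351--2366.

\bibitem[Naghshvar and Javidi(2013)]{naghshvar2013}
Naghshvar, M., T. Javidi. 2013. Sequentiality and adaptivity gains in active hypothesis testing. \emph{IEEE Journal of Selected Topics in Signal Processing} 7(5) 768--782.

\bibitem[Radner and Stiglitz(1984)]{radner1984}
Radner, R., J.~E. Stiglitz. 1984. A nonconcavity in the value of information. M. Boyer, R.~E. Kihlstrom, eds., \emph{Bayesian Models in Economic Theory}. North-Holland, 33--52.

\bibitem[Skorokhod(1965)]{skorokhod1965}
Skorokhod, A.~V. 1965. \emph{Studies in the Theory of Random Processes}. Addison-Wesley.

\end{thebibliography}

\clearpage
\appendix
\section*{Appendix: Proofs}

We repeatedly use the fact that $t\coth t$ is even, is at least one, and increases with $|t|$.

\section{Proofs of Results in Section~\ref{sec:model}}

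\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
By continuity, the hypothesis holds for all $\bm\chi\ge0$. Fix $j$. Minimize $b_je_j(\pi')$ over mixtures $\pi'$ of depth-$K$ trees, subject to $v_{jm}(\pi')\le t\,v_{jm}(\pi)$ for every $m$. This is a finite linear program, and immediate stopping is feasible. By duality, its value is
\[
\max_{\bm\chi\ge0}\Bigl\{\Gamma_{j,K}(\bm\chi)-t\sum_m\chi_mv_{jm}(\pi)\Bigr\}.
\]
Since $\Gamma_{j,L}(\bm\chi)\le b_je_j(\pi)+\sum_m\chi_mv_{jm}(\pi)$, this value is at most $t\,b_je_j(\pi)+\varepsilon_j$. Choosing an optimal mixture for each type gives $\pi'$.

Each bracket in \eqref{eq:cost} is increasing and convex in the load and vanishes at zero. Its value under $\pi'$ is therefore at most $t$ times its value under $\pi$. Hence $C(\pi')\le t\,C(\pi)+\sum_j\lambda_j\varepsilon_j$. Minimizing over $\pi$ completes the proof.
\end{proof}

\section{Proofs of Results in Section~\ref{sec:examples}}

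Both constructions use $L$ models that have identical likelihoods for each type. Set $c_m=\epsilon$ and $\mu_m=\lambda+1/\epsilon$, where $\lambda:=\sum_j\lambda_j$. Every policy has $\Lambda_m\le\lambda$, so its fees and holding costs total at most $(1+h)L\lambda\epsilon$. Let $e_{j,k}$ be the Bayes error based on $k$ conditionally independent outputs. Any depth-$k$ tree can be simulated from $k$ such outputs, and querying $k$ models achieves $e_{j,k}$. Thus
\begin{equation}
0\le C_k^*-\sum_j\lambda_jb_je_{j,k}\le(1+h)L\lambda\epsilon.
\label{eq:limit}
\end{equation}
The error $e_{j,k}$ is a finite sum of minima of polynomials in the likelihoods, so it is continuous in them.

\begin{proof}[Proof of Proposition~\ref{prop:detectors}]
Take $\ell_{jm}^A(B)=r_j$ and $\ell_{jm}^B(B)=1-\epsilon$, and let $\epsilon\downarrow0$. At $\epsilon=0$, only the string of $k$ reports of $B$ is possible under both labels. Its joint probabilities with the two labels are $\rho_jr_j^k$ and $1-\rho_j$, and the Bayes error is their minimum. Continuity and \eqref{eq:limit} give \eqref{eq:detectors}.

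The Bhattacharyya coefficients tend to $\sqrt{r_j}$. For the stated parameters, $B_j\beta^K=b_j(1-\rho_j)$, so $\cE(K)\to C_0^*$. Equation~\eqref{eq:detectors} gives $C_K^*\to C_0^*$ and $C_L^*\to\beta^{2(L-K)}C_0^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:votes}]
Use the same likelihoods for every type, with $\ell^A(A)=q_1>q_0=\ell^B(A)$. Let $i:=\lfloor K/2\rfloor$ and $f(q):=\binom Kiq^i(1-q)^{K-i}$. Suppose that $f(q_0)=f(q_1)=\omega$. The belief after $K$ outputs is then tied when exactly $i$ of them are $A$. At every other count, its half log-odds have absolute value at least $|\Delta_A|+|\Delta_B|$, so one more output cannot change the decision. At the tie, one more output lowers the error mass from $\omega/2$ to $\omega(1-q_1+q_0)/2$. Therefore
\begin{equation}
e_{j,K}-e_{j,K+1}=\tfrac12\,\omega\,(q_1-q_0).
\label{eq:tie}
\end{equation}
We use Wallis' inequality $\binom{2i}{i}4^{-i}\ge\sqrt{2/(\pi(2i+1))}$ and the bound $\bigl(1-\frac1{2i+1}\bigr)^i\ge e^{-1/2}$.

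For $K=2i$, take $q_1=(1+d)/2$ and $q_0=(1-d)/2$ with $d=(K+1)^{-1/2}$. Then $\omega=\binom{2i}i4^{-i}(1-d^2)^i$, and \eqref{eq:tie} is at least $1/(\sqrt{2\pi e}\,(K+1))$.

For $K=1$, the claim is trivial. Let $K=2i+1\ge3$. The function $f$ is unimodal with mode $q^*=i/K$, and
\[
f(q^*)\ge f(1/2)=\binom{2i+2}{i+1}4^{-i-1}\ge\sqrt{\frac{2}{\pi(K+2)}}.
\]
For $d=\pm K^{-1/2}$,
\[
\frac{f(q^*(1+d))}{f(q^*)}=(1+d)^i\Bigl(1-\frac{id}{i+1}\Bigr)^{i+1}\ge(1-d^2)^i\ge e^{-1/2},
\]
because $(1+t/n)^n$ increases in $n>|t|$. Set $\omega:=\sqrt{2/(\pi e(K+2))}$. The set $\{f\ge\omega\}$ is an interval $[q_0,q_1]\subset(0,1)$ of length at least $2q^*K^{-1/2}=(K-1)K^{-3/2}$, and $f=\omega$ at both endpoints. Hence \eqref{eq:tie} is at least
\[
\frac{K-1}{K\sqrt{2\pi e\,K(K+2)}}\ge\frac{1-1/K}{\sqrt{2\pi e}\,(K+1)}.
\]
In both cases, letting $\epsilon\downarrow0$ in \eqref{eq:limit} proves the claim.
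\end{proof}

\section{Proofs of Results in Section~\ref{sec:scaling}}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
We show by induction on $k\ge1$ that, for all models, prices, and $w\in\mathbb R$,
\begin{equation}
k\,U_{S,k+1}((k+1)w)\le(k+1)\,U_{S,k}(kw).
\label{eq:scaling}
\end{equation}
Exchanging the labels reverses the sign of $w$, so in each step we may assume $w\ge0$.

We work with the saving relative to declaring $A$. Write $P(w):=(e^w,e^{-w})$ and $w^-:=\max\{-w,0\}$, and put
\[
u_{S,k}(w):=e^{-w}-V_{S,k}(w)=U_{S,k}(w)+2\sinh(w^-)\ge0.
\]
This is the value at $P(w)$ of the function $(P_A,P_B)\mapsto\max_T\{P_B-P_Aa^A(T)-P_Ba^B(T)\}$. As a maximum of linear functions, that function is subadditive and positively homogeneous. Its values at $(1,0)$ and $(0,1)$ are $0$ and $1$.

If stopping attains $V_{S,k+1}((k+1)w)$, then the left side of \eqref{eq:scaling} is zero. Otherwise, let $m$ be an optimal first query, and let primes denote the set $S\setminus\{m\}$. We claim that, for every $\Delta\in\mathbb R$,
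\begin{equation}
k\,u'_k((k+1)w+\Delta)\le u'_k(kw)+k\,u'_{k-1}(kw+\Delta).
\label{eq:branch}
\end{equation}

For $k=1$, put $t:=w+\Delta$. If $t\ge0$, then $P(w+t)$ equals $e^{-t}P(w)$ plus a nonnegative multiple of $(1,0)$. Thus $u_1'(w+t)\le u_1'(w)$. If $t<0$, then $P(w+t)=e^tP(w)+2e^{-w}\sinh|t|\cdot(0,1)$. Thus $u_1'(w+t)\le u_1'(w)+2\sinh|t|$. Since $u_0'(t)=2\sinh(t^-)$, both cases give \eqref{eq:branch}.

For $k\ge2$, put $t:=(w+\Delta)/(k-1)$ and $y:=w+t$. Then $kw+\Delta=(k-1)y$ and $(k+1)w+\Delta=kw+(k-1)t$. Define
\[
g_1(t):=\frac{\sinh t}{\sinh kt},\qquad g_2(t):=\frac{\sinh((k-1)t)}{\sinh kt},
\]
extended continuously to $t=0$. Both functions are positive and even. They decrease in $|t|$, as their logarithmic derivatives and the monotonicity of $t\coth t$ show. In particular, $g_1\le1/k$ and $g_2\le(k-1)/k$. The identity $e^{\pm(k-1)t}=g_1(t)+g_2(t)e^{\pm kt}$ gives
\[
P((k+1)w+\Delta)=g_1(t)P(kw)+g_2(t)P(ky).
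\]
By subadditivity,
\[
k\,u_k'((k+1)w+\Delta)\le u_k'(kw)+k\,g_2(t)\,u_k'(ky).
\]
The induction hypothesis, applied at $y$, yields
\[
g_2(t)\,U_k'(ky)\le\frac{k-1}{k}\,U_k'(ky)\le U_{k-1}'((k-1)y).
\]
If $y<0$, then $|t|=w+|y|\ge|y|$, and so
\[
g_2(t)\sinh(k|y|)\le g_2(y)\sinh(k|y|)=\sinh((k-1)|y|).
\]
Together, these inequalities give $g_2(t)u_k'(ky)\le u_{k-1}'((k-1)y)$ for either sign of $y$. This proves \eqref{eq:branch}.

Finally, apply \eqref{eq:branch} at $\Delta=\Delta_x$ and sum with weights $\beta_x$. Using \eqref{eq:bellman}, $\sum_x\beta_xe^{-\Delta_x}=1$, and $\sum_x\beta_x\le1$, we obtain
\begin{align*}
k\,U_{S,k+1}((k+1)w)
&=k\sum_x\beta_xu_k'((k+1)w+\Delta_x)-2k\gamma_m\cosh((k+1)w)\\
&\le u_k'(kw)+k\Bigl[\sum_x\beta_xu_{k-1}'(kw+\Delta_x)-2\gamma_m\cosh(kw)\Bigr].
\end{align*}
The first term is the best depth-$k$ saving at belief $kw$ without model $m$. The bracket is the best depth-$k$ saving at that belief when $m$ is queried first. Each is at most $U_{S,k}(kw)$, which proves \eqref{eq:scaling}.
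\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the lower bound, apply Proposition~\ref{prop:detectors} with $r_j=((1-\rho_j)/\rho_j)^{1/K}$ when $\rho_j>1/2$. Then $r_j^{L-K}=\eta_j^2$. A type with $\rho_j=1/2$ contributes zero to the claimed bound, and any $r_j$ may be used for it.

For the upper bound, fix a type and a price vector. Write $w=w_j$ and $\eta=\eta_j=e^{w-w/\alpha}$, and let $\nu:=e^wV_L(w)\in[0,1]$. By \eqref{eq:shift}, $V_L(w/\alpha)\le e^{-w}\nu/\eta$. Theorem~\ref{thm:scaling} then gives
\[
U_{[M],K}(w)\ge\alpha\,U_{[M],L}(w/\alpha)\ge\alpha e^{-w}(\eta-\nu/\eta)^+.
\]
Consequently,
\[
V_K(w)-V_L(w)\le e^{-w}\bigl[1-\nu-\alpha(\eta-\nu/\eta)^+\bigr].
\]
The bracket is affine in $\nu$ on $[0,\eta^2]$ and decreasing afterward. It is therefore at most $\max\{1-\alpha\eta,1-\eta^2\}=1-\eta\min\{\eta,\alpha\}$. Since $B_je^{-w_j}=b_j(1-\rho_j)$, Lemma~\ref{lem:transfer} with $t=1$ proves the second inequality.

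For the third inequality, put $n:=e^{-w}\in(0,1]$, so that $\eta=n^{1/\alpha-1}$. The function $n(1-\eta\min\{\eta,\alpha\})$ is continuous in $n$. Where $\eta<\alpha$, its derivative is $1-(2/\alpha-1)\eta^2\ge(1-\alpha)^2$. Where $\eta>\alpha$, its derivative is $1-\eta\ge0$. Its maximum is thus its value $1-\alpha$ at $n=1$.

The first two bounds coincide when every $\eta_j\le\alpha$. If the odds are at least $e^2$, then $w_j\ge1$ and $\eta_j\le e^{1-1/\alpha}\le\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balanced}]
Theorem~\ref{thm:scaling} at $w=0$ gives $\Gamma_{j,K}\le\alpha\Gamma_{j,L}+(1-\alpha)b_j/2$ at all prices. Lemma~\ref{lem:transfer} with $t=\alpha$ yields $C_K^*\le\alpha C_L^*+(1-\alpha)C_0^*$, as required. For the pools of Proposition~\ref{prop:detectors} with $r_j=r$, the ratio of the two savings tends to $(1-r^K)/(1-r^L)$. This approaches $K/L$ as $r\uparrow1$.
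\end{proof}

\section{Proofs of Results in Section~\ref{sec:layer}}

We use two standard Brownian formulas \citep{borodin2002}. Let $Z$ be a standard Brownian motion started at zero, and let $\zeta$ be its exit time from $(-d_-,d_+)$, where $d_\pm>0$. For $q>0$,
\begin{equation}
\int_0^\infty e^{-q^2\tau/2}p_\tau(w)\,d\tau=\frac{e^{-q|w|}}q,
\qquad
\E\bigl[e^{-q^2\zeta/2};\,Z_\zeta=\pm d_\pm\bigr]=\frac{\sinh(qd_\mp)}{\sinh(q(d_++d_-))}.
\label{eq:brownian}
\end{equation}
The first formula and its derivative at $q=1$ give $\int_0^\infty(\tau+s-1)e^{-\tau/2}p_\tau(w)\,d\tau=(s+|w|)e^{-|w|}$. Hence
\begin{equation}
H(w,s)\ge(s+|w|)e^{-|w|},\qquad\text{with equality for }s\ge1.
\label{eq:obstacle}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
The two increments $\Delta_x$ have opposite signs. Call them $d_+$ and $-d_-$, index the outputs accordingly, and put $d:=d_++d_-$. Solving $\sum_x\beta_xe^{\pm\Delta_x}=1$ gives $\beta_\pm=\sinh d_\mp/\sinh d$. By \eqref{eq:brownian},
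\[
\E\bigl[e^{-\zeta/2};\,Z_\zeta=\Delta_x\bigr]=\beta_x.
\]
Differentiating the same formula at $q=1$ gives
\[
\E\bigl[\zeta e^{-\zeta/2};\,Z_\zeta=\pm d_\pm\bigr]=\beta_\pm\,(d\coth d-d_\mp\coth d_\mp).
\]
Since $\coth d_\pm-\coth d=\beta_\pm/\sinh d_\pm$, we have $\kappa=d_+\coth d_++d_-\coth d_--d\coth d$. The last display therefore reads $\E[\zeta e^{-\zeta/2};Z_\zeta=\Delta_x]=\beta_x(\xi_x-\kappa)$.

For an interval $I$ centered at zero, the strong Markov property gives
\[
\Pp(w+Z_\tau\in I)\ge\E\Bigl[\mathbf 1\{\zeta<\tau\}\int_Ip_{\tau-\zeta}(w+Z_\zeta-y)\,dy\Bigr].
\]
Divide by the length of $I$ and shrink the interval. Fatou's lemma yields $p_\tau(w)\ge\E[p_{\tau-\zeta}(w+Z_\zeta);\zeta<\tau]$. Multiplying by $(\tau+s-1)^+e^{-\tau/2}$ and integrating over $\tau$ gives
\[
H(w,s)\ge\E\bigl[e^{-\zeta/2}H(w+Z_\zeta,\,s+\zeta)\bigr].
\]
The function $H$ is convex in its second argument. For each $x$, apply Jensen's inequality under the probability measure with density $e^{-\zeta/2}\mathbf 1\{Z_\zeta=\Delta_x\}/\beta_x$. Under this measure, $\zeta$ has mean $\xi_x-\kappa$. Summing over $x$ proves the lemma.
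\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
Write
\[
Q_T(w,s):=(s-w)e^wa^A(T)+(s+w)e^{-w}a^B(T).
\]
We use induction on $k$, treating the base case together with the induction step. If $T$ stops immediately, then $\delta=0$ and $Q_T(w,s)=(s+|w|)e^{-|w|}$. The claim follows from \eqref{eq:obstacle}.

Otherwise, $T$ first queries a model $m$. Its likelihoods depend on the label, because an uninformative query could be removed to save its positive price. Put $S':=S\setminus\{m\}$ and $w_x:=w+\Delta_x$. The subtree $T_x$ that follows output $x$ attains $V_{S',k}(w_x)$, since $\beta_x>0$. Let $R_x^A:=e^{w_x}a^A(T_x)$ and $R_x^B:=e^{-w_x}a^B(T_x)$. Then
\begin{equation}
e^wa^A(T)=\gamma_me^w+\sum_x\beta_xR_x^A,
\qquad
e^{-w}a^B(T)=\gamma_me^{-w}+\sum_x\beta_xR_x^B.
\label{eq:split}
\end{equation}

\emph{Deleting the first query.}
Each $T_x$ is a feasible depth-$k$ tree at the original belief. Thus $V_{S,k}(w)\le e^{-\Delta_x}R_x^A+e^{\Delta_x}R_x^B$. Multiply by $\beta_x\Delta_x/\sinh\Delta_x>0$ and sum over $x$. Since $\Delta_xe^{\pm\Delta_x}/\sinh\Delta_x=\xi_x\pm\Delta_x$, we obtain
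\begin{equation}
\kappa V_{S,k}(w)\le\sum_x\beta_x\bigl[(\xi_x-\Delta_x)R_x^A+(\xi_x+\Delta_x)R_x^B\bigr].
\label{eq:delete}
\end{equation}

\emph{The case $s\le\kappa$.}
Put $s_x:=s+\xi_x-\kappa$. The slope of $Q_T(w,\cdot)$ is $V_{S,k+1}(w)$, so
\[
\kappa\delta+Q_T(w,s)=\kappa V_{S,k}(w)+Q_T(w,s-\kappa).
\]
Substitute \eqref{eq:delete} and \eqref{eq:split} on the right. The price of $m$ contributes $2\gamma_m[(s-\kappa)\cosh w-w\sinh w]\le0$. Collecting the other terms gives
\begin{equation}
\kappa\delta+Q_T(w,s)\le\sum_x\beta_xQ_{T_x}(w_x,s_x).
\label{eq:step}
\end{equation}
We deduce that
\begin{equation}
(k+s)^+\delta+Q_T(w,s)\le\sum_x\beta_xH(w_x,s_x).
\label{eq:children}
\end{equation}
If $k=0$, then $s^+\le\kappa$, and each $T_x$ stops immediately with an optimal label. Thus \eqref{eq:children} follows from \eqref{eq:step} and \eqref{eq:obstacle}. If $k\ge1$, let $\delta_x:=V_{S',k-1}(w_x)-V_{S',k}(w_x)\ge0$. Querying $m$ first remains feasible at depth $k$, so \eqref{eq:bellman} gives $\delta\le\sum_x\beta_x\delta_x$. Since $\xi_x\ge1$,
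\[
(k+s)^+\delta\le\kappa\delta+(k+s-\kappa)^+\delta\le\kappa\delta+\sum_x\beta_x(k-1+s_x)^+\delta_x.
\]
Combining this with \eqref{eq:step} and the induction hypothesis for each $T_x$ proves \eqref{eq:children}. Lemma~\ref{lem:twopoint} now gives \eqref{eq:potential}.

\emph{The case $s>\kappa$.}
By symmetry, assume $w\ge0$. At $s=\kappa$, we have $s_x=\xi_x\ge1$, and \eqref{eq:obstacle} gives
\[
H(w_x,\xi_x)=(\xi_x+|w_x|)e^{-|w_x|}\le(\xi_x+w_x)e^{-w_x}.
\]
The inequality is an equality if $w_x\ge0$. If $w_x<0$, it is equivalent to $\xi_x\ge w_x\coth w_x$, which holds because $|w_x|\le|\Delta_x|$. We also have $\sum_x\beta_xe^{-\Delta_x}=1$ and $\sum_x\beta_xe^{-\Delta_x}(\xi_x+\Delta_x)=\kappa$. By \eqref{eq:children}, the left side of \eqref{eq:potential} at $s=\kappa$ is therefore at most $(\kappa+w)e^{-w}$.

For $s\ge\kappa$, that left side is affine in $s$, with slope $\delta+V_{S,k+1}(w)=V_{S,k}(w)\le e^{-w}$. It is thus at most $(s+w)e^{-w}$, which is at most $H(w,s)$ by \eqref{eq:obstacle}.
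\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
Apply Proposition~\ref{prop:potential} with $S=[M]$, $k=K$, and $w=w_j\ge0$. Then $\Gamma_{j,K}-\Gamma_{j,K+1}=B_j\delta$.

For part~(i), take $s=w$. The coefficient of $a^A(T)$ vanishes, and that of $a^B(T)$ is nonnegative. Hence $(K+w)\delta\le H(w,w)$. For $w\ge1$, equation~\eqref{eq:obstacle} gives $H(w,w)=2we^{-w}\le2/e$. For $0\le w<1$, differentiating under the integral gives
\begin{align*}
\frac{d}{dw}H(w,w)
&=\int_{1-w}^\infty\Bigl[1-(\tau+w-1)\frac w\tau\Bigr]e^{-\tau/2}p_\tau(w)\,d\tau\\
&=(1-w)\int_{1-w}^\infty\Bigl(1+\frac w\tau\Bigr)e^{-\tau/2}p_\tau(w)\,d\tau\ge0.
\end{align*}
By continuity, $H(w,w)\le H(1,1)=2/e$ on this range as well.

For part~(ii), we have $w=0$, $B_j=b_j/2$, and $V_K(0)=2\Phi(-z)$. Since $\delta\ge0$, inequality~\eqref{eq:potential} implies
\[
K\delta+sV_K(0)=(K+s)\delta+sV_{K+1}(0)\le H(0,s).
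\]
Take $s=1-z^2$. The function $e^{-\tau/2}p_\tau(0)$ is the density of $Z_1^2$, so
\[
H(0,1-z^2)=\E(Z_1^2-z^2)^+=2z\phi(z)+2(1-z^2)\Phi(-z).
\]
It follows that $K\delta\le2z\phi(z)$.

For tightness, take even $K$ and identical models with symmetric accuracy $(1+z/\sqrt K)/2$ and price $b_jK^{-3}$. The central limit theorem gives $\Gamma_{j,K}/b_j\to\Phi(-z)$. Equation~\eqref{eq:tie} and Stirling's formula give $K(\Gamma_{j,K}-\Gamma_{j,K+1})/b_j\to z\phi(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constants}]
For part~(i), take one type and put $n:=e^{-w_1}$. The lower bound in Theorem~\ref{thm:exact} equals $B_\Sigma(n-n^{2/\alpha-1})$. Maximizing over the prior gives $\cR(K,L)\ge F(\alpha)$. The choice $n=e^{-\alpha}$ shows that
\[
F(\alpha)\ge\frac2e\sinh(1-\alpha)\ge\frac2e(1-\alpha).
\]
The upper bound $1-\alpha$ is part of Theorem~\ref{thm:exact}. Theorem~\ref{thm:marginal}(i) and Lemma~\ref{lem:transfer} give $C_k^*-C_{k+1}^*\le2B_\Sigma/(ek)$. Summing over $k$ proves the other upper bound.

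For part~(ii), fix a type and a price vector, and let $\sigma:=V_K(0)\le1$. We claim that
\[
V_{S,k+K}(w)\ge\sigma\,V_{S,k}(w)\qquad\text{for all }S,\ k,\ w.
\]
For $k=0$, inequality~\eqref{eq:shift} gives $V_{S,K}(w)\ge e^{-|w|}V_{S,K}(0)\ge\sigma e^{-|w|}$. The induction step compares the terms of \eqref{eq:bellman} one by one, using $\sigma\le1$ for the stopping cost and the query price. Now put $n:=V_K(w_j)\le e^{-w_j}$. By \eqref{eq:shift}, $\sigma\ge e^{-w_j}n\ge n^2$. Applying the claim $L/K-1$ times gives $V_L(w_j)\ge n^{2L/K-1}$. Hence $V_K(w_j)-V_L(w_j)\le F(\alpha)$. Lemma~\ref{lem:transfer} yields $\cR(K,L)\le F(\alpha)$, and part~(i) gives equality.

For part~(iii), the lower bound follows from Proposition~\ref{prop:votes}. The upper bound follows from Theorem~\ref{thm:marginal}(ii) and Lemma~\ref{lem:transfer}, because $\max_{z\ge0}z\phi(z)=\phi(1)=1/\sqrt{2\pi e}$.
\end{proof}

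\end{document}
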